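# From Regret Bounds to One Submartingale: A Short Stopping-Time Proof for Reporting Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

How many reports must a database collect before it flags an overrepresented group? Dai, Gradu, Raji, and Recht (2025) bound the expected number for a betting-style test, using a regret theorem for Online Newton Step, a concentration inequality, and a sum of tail probabilities. We prove their bound, for the same algorithm and all parameter values, with none of these tools. The log-wealth, corrected by an explicit potential, grows in expectation at least as fast as that of the best fixed bet, and optional stopping finishes the proof. The argument also improves the dependence on the optimal growth rate $\omega_\star$ from $\omega_\star^{-2}$ to $\omega_\star^{-1}\ln(1/\omega_\star)$.

## 1 Introduction

An audit is useful only if it raises its alarm in time. When the evidence arrives one report at a time, what guarantees that the wait is short?

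Dai et al. (2025) test whether any group in a collection $\mathcal G$ is overrepresented among reports of harm. Their central guarantee, Theorem 4.4, concerns a level-$\alpha$ test that bets against each group's null hypothesis, choosing its bets by Online Newton Step (ONS). If some group is overrepresented, the time $T$ of the first alarm is almost surely finite, and
$$
\mathbb E[T]\le\mathcal O\left(\frac1{\omega_\star^2}+\frac{\ln|\mathcal G|+\ln(1/\alpha)}{\omega_\star}\right).\tag{1}
$$
Here $\omega_\star$ is the largest expected log-growth of a fixed bet on a single group. In their proof, the constant on the first term is of order $\varepsilon^{-2}$, where $1-\varepsilon$ is the share of reports that the null hypothesis allows the maximizing group.

In this paper, we derive (1) from a single one-step inequality. Section 3 proves that inequality by elementary calculus, and Section 4.1 sums it up to the stopping time. The only result this proof quotes is optional stopping at a bounded time. In particular, it assumes nothing about the performance of ONS.

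Our constant has the same dependence on $\varepsilon$, and we show separately that some dependence is unavoidable. For completeness, we also give short proofs of the other three theorems of Dai et al., using standard arguments.

### 1.1 Related work

**Stopping times via regret and concentration.** The proof in Dai et al. has the same outline as those of Shekhar and Ramdas (2021) and Chugg et al. (2023). It bounds the wealth by regret, bounds the probability of not having stopped, and sums over time. The closest simplification we know is Theorem 1 of Chen and Wang (2025). It applies Hoeffding's inequality to the best fixed bet, whose increments, unlike the algorithm's, are independent. It keeps all three stages and takes the regret bound as a hypothesis.

**Stopping times via drift.** Turning positive drift into a bound on expected sample size goes back to Wald (1947). Wang (2026) and Orabona (2026) do this for mixtures of fixed bets, and our final step is of the same kind. Those mixtures are different algorithms from the one in (1).

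**Analyses of ONS.** We borrow the telescoping of a scaled squared distance against a logarithm from Hazan et al. (2007), which Cutkosky and Orabona (2018) specialize to bets in $[-\frac12,\frac12]$. Dai et al. bet in $[0,1]$, where the regret bound they quote can fail (Remark A.1). Bounding a second moment by a first moment, in place of pathwise curvature, is familiar from stochastic online learning (Koolen et al., 2016; Wintenberger, 2024). We obtain such a bound from the classical optimality condition for log-optimal portfolios (Bell and Cover, 1988). The new ingredient is the weight in Definition 3.1, which lets one calculation cover every parameter value.

## 2 Model, Notation, and Preliminaries

**Reports and hypotheses.** Reports $X_1,X_2,\dots$ are i.i.d., and $\mathcal G$ is a finite collection of possibly overlapping groups. A group $G$ has a known population share $\mu_G^0$ and an unknown share of reports $\mu_G=\Pr[X_t\in G]$. For a chosen factor $\beta>0$, its null hypothesis is $\mathcal H_0^G:\mu_G\le\beta\mu_G^0$. We fix $\alpha\in(0,1)$ and write $L=\ln(|\mathcal G|/\alpha)$.

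**The betting-style test.** The test runs one recursion per group, and we omit the index $G$ when it is clear. Put $p=\beta\mu_G^0$ and $g_t=\mathbf 1[X_t\in G]-p$. Starting from $\omega_0=0$, $\lambda_1=0$, and $A_0=1$, set
$$
\omega_t=\omega_{t-1}+\ln(1+\lambda_tg_t),\qquad z_t=\frac{g_t}{1+\lambda_tg_t},
$$
$$
A_t=A_{t-1}+z_t^2,\qquad \lambda_{t+1}=\operatorname{Proj}_{[0,1]}\left(\lambda_t+\frac{cz_t}{A_t}\right),
$$
where $c=2/(2-\ln3)$. We use only that $2\le c\le\sqrt5$. A group is flagged once its log-wealth $\omega_t$ is at least $L$, and $T$ is the first time any group is flagged.

If $p\ge1$, then $g_t\le0$, the bet stays at zero, and the group is never flagged. We disregard such groups. For the others, put $\varepsilon=1-p\in(0,1]$. Then, for every $\lambda\in[0,1]$,
$$
\varepsilon\le1+\lambda g_t\le1+\varepsilon,\qquad\text{and hence}\qquad A_t\le1+t/\varepsilon^2.\tag{2}
$$

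**Growth rates.** The growth rate of a fixed bet is $f_G(\lambda)=\mathbb E[\ln(1+\lambda g_1)]$, and
$$
\omega_\star=\max_G\max_{\lambda\in[0,1]}f_G(\lambda).
$$

**Martingale facts.** We write $\mathbb E_{t-1}$ for expectation given $X_1,\dots,X_{t-1}$. *Optional stopping* says that $\mathbb E[S_\tau]\ge\mathbb E[S_0]$ for a submartingale $S$ and a bounded stopping time $\tau$. *Ville's inequality* (Ville, 1939) says that a nonnegative supermartingale $M$ with $M_0=1$ satisfies $\Pr[\exists t:M_t\ge a]\le1/a$ for all $a>0$.

## 3 Tracking the Bet with a Weighted Potential

Fix a group, and let $u$ maximize $f=f_G$ on $[0,1]$. Betting $\lambda_t$ instead of $u$ costs $f(u)-f(\lambda_t)$ in expected log-wealth. We exhibit a potential whose expected decrease is at least this cost.

**Definition 3.1 (Potential).** For $\lambda\in[0,1]$ and $t\ge0$, let
$$
\psi(\lambda)=\frac{(\lambda-u)^2}{2\sqrt{1-p\lambda}},\qquad \Phi_t=A_t\,\psi(\lambda_{t+1})-K\ln A_t,\qquad K=5\varepsilon^{-5/2}.
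$$

**Proposition 3.2.** *For every $t\ge1$,*
$$
\mathbb E_{t-1}[\Phi_t-\Phi_{t-1}]\le f(\lambda_t)-f(u).
$$

*Proof.* For $\lambda\in[0,1]$, write
$$
w=\frac1{\sqrt{1-p\lambda}}\in[1,\varepsilon^{-1/2}],\qquad r=\frac{1-pu}{1-p\lambda}\in[\varepsilon,\varepsilon^{-1}].
$$
Differentiating, and using $p(\lambda-u)/(1-p\lambda)=r-1$, gives
$$
\psi'(\lambda)=(\lambda-u)\,w\,\frac{3+r}4,\qquad 0<\psi''(\lambda)=w\,\frac{3+2r+3r^2}8\le\varepsilon^{-5/2}.
$$

Now take $\lambda=\lambda_t$, and put $h=cz_t/A_t$ and $x=(u-\lambda)z_t$. Then
$$
\psi(\lambda_{t+1})-\psi(\lambda)\le\psi'(\lambda_{t+1})(\lambda_{t+1}-\lambda)\le\psi'(\lambda_{t+1})\,h\le\psi'(\lambda)\,h+\varepsilon^{-5/2}h^2.
$$
The first inequality is convexity. The second is an equality unless the projection acts, in which case it follows from $\psi'(0)\le0\le\psi'(1)$. The third uses $|\lambda_{t+1}-\lambda|\le|h|$ and the bound on $\psi''$.

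Multiply by $A_t=A_{t-1}+z_t^2$. Since $c^2\le5$ and $z_t^2/A_t\le\ln(A_t/A_{t-1})$, we get
$$
\Phi_t-\Phi_{t-1}\le z_t^2\psi(\lambda)+cz_t\psi'(\lambda)=\frac w2\Big(x^2-\frac c2(3+r)\,x\Big).\tag{3}
$$

It remains to compare the two moments of $x$. The ratio $1+x=(1+ug_t)/(1+\lambda g_t)$ equals $r$ when $X_t\notin G$, and is at most $1+\varepsilon$ otherwise. Thus $0<1+x\le1+r$. Also, $\mathbb E_{t-1}\big[\frac{x}{1+x}\big]=(u-\lambda)f'(u)\ge0$, because $u$ maximizes $f$ on $[0,1]$. Therefore
$$
\mathbb E_{t-1}[x]=\mathbb E_{t-1}\Big[\frac{x}{1+x}\Big]+\mathbb E_{t-1}\Big[\frac{x^2}{1+x}\Big]\ge\frac{\mathbb E_{t-1}[x^2]}{1+r}\ge0.\tag{4}
$$
Both $w$ and $r$ are known at time $t-1$. Combining (3) and (4) with $c\ge2$ and $w\ge1$,
$$
\mathbb E_{t-1}[\Phi_t-\Phi_{t-1}]\le-w\,\mathbb E_{t-1}[x]\le-\mathbb E_{t-1}[x]\le-\mathbb E_{t-1}[\ln(1+x)]=f(\lambda)-f(u).\qquad\square
$$

The weight $w$ is there to cancel $r$. A report from outside the group can make the second moment of $x$ about $r$ times its mean, and $r$ can be as large as $1/\varepsilon$. Differentiating the weight puts a matching $r$ into (3). The usual unweighted analysis relies instead on $\ln(1+x)\le x-x^2/(2c)$. This fails for $x>2$, a range that bets in $[0,1]$ allow once $p>2/3$.

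## 4 Bounding False Alarms and the Time to Detection

### 4.1 Betting-style test

Validity follows by the usual argument, which is also the one Dai et al. give.

**Theorem 4.1 (Validity).** *With probability at least $1-\alpha$, the betting-style test never flags a group whose null hypothesis holds.*

*Proof.* Under $\mathcal H_0^G$, we have $\mathbb E_{t-1}[1+\lambda_tg_t]=1+\lambda_t(\mu_G-p)\le1$. So $e^{\omega_t}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it reaches $e^L$ with probability at most $\alpha/|\mathcal G|$. Sum over the groups. $\square$

We now prove the main theorem.

**Theorem 4.2 (Power).** *Suppose $\mu_G>\beta\mu_G^0$ for some $G\in\mathcal G$. Let $G^\star$ attain $\omega_\star$, and put $\varepsilon=1-\beta\mu_{G^\star}^0$ and $K=5\varepsilon^{-5/2}$. Then $\Pr[T<\infty]=1$, and*
$$
\mathbb E[T]\le\frac2{\omega_\star}\left(L+2+K\ln\frac{2K}{\varepsilon^2\omega_\star}\right)\le\frac{2\ln(|\mathcal G|/\alpha)}{\omega_\star}+\frac{110}{\varepsilon^2\omega_\star^2}.\tag{5}
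$$

*Proof.* An overrepresented group has $f_G(0)=0$ and $f_G'(0)>0$, so $\omega_\star>0$. We work with $G^\star$, for which $f(u)=\omega_\star$. Since $\mathbb E_{t-1}[\omega_t-\omega_{t-1}]=f(\lambda_t)$, Proposition 3.2 says that
$$
S_t=\omega_t-\Phi_t-t\,\omega_\star
$$
is a submartingale. It starts at $S_0=-u^2/2\ge-1$.

Let $\tau=\min(T,n)$ for $n\ge1$. Then $\omega_{\tau-1}<L$, so $\omega_\tau\le L+1$ by (2). With $b=2K/(\varepsilon^2\omega_\star)\ge1$, we also have
$$
-\Phi_\tau\le K\ln\Big(1+\frac{\tau}{\varepsilon^2}\Big)\le K\ln\Big(b\Big(1+\frac{\omega_\star\tau}{2K}\Big)\Big)\le K\ln b+\frac{\omega_\star\tau}2.
$$
Optional stopping gives
$$
-1\le\mathbb E[S_\tau]\le L+1+K\ln b-\frac{\omega_\star}2\,\mathbb E[\tau].
$$
Letting $n\to\infty$ proves the first inequality in (5) by monotone convergence. In particular, $T$ is almost surely finite.

For the second inequality, (2) gives $\omega_\star\le\varepsilon$. Hence $1\le K\le5\varepsilon^{-2}\omega_\star^{-1/2}$ and $b\le10\,\omega_\star^{-11/2}$. Applying $\ln v\le v-1$ to $v=\omega_\star^{-1/2}$ yields $2+\ln b\le11\,\omega_\star^{-1/2}$. Thus $2+K\ln b\le55/(\varepsilon^2\omega_\star)$. $\square$

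Two remarks relate this to the original statement. First, the explicit bound that Dai et al. abbreviate to (1) is
$$
\max\left\{\frac{16}{\omega_\star^2},\frac{4L}{\omega_\star}\right\}+\frac2{\varepsilon^2\omega_\star^2}.
$$
The right side of (5) is at most an absolute constant times this quantity, for all parameter values. For fixed $\varepsilon$, the middle expression in (5) has the better order $(L+\ln(1/\omega_\star))/\omega_\star$.

Second, no proof can make the constant in (1) independent of $\varepsilon$. Appendix A.1 proves the following proposition, which Theorem 4.2 does not use.

**Proposition 4.3.** *For all large $n$, there is an instance with $|\mathcal G|=2$, $\beta=2$, $\alpha=0.1$, and $\varepsilon=1/n$, in which $\omega_\star=\Theta(1/n)$ and $\mathbb E[T]=\Omega(n^3)$.*

### 4.2 Sequential Z-test

The other test of Dai et al. keeps the count $N_t^G=\sum_{s\le t}\mathbf 1[X_s\in G]$ and flags $G$ when
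$$
N_t^G\ge t\beta\mu_G^0+\frac12\sqrt{2.07\,t\ln\frac{|\mathcal G|(2+\log_2t)^2}{\alpha}}.\tag{6}
$$
Its guarantees are their Theorems 4.1 and 4.2. We prove both in Appendix A.2.

**Theorem 4.4 (Validity).** *With probability at least $1-\alpha$, rule (6) never flags a group whose null hypothesis holds.*

**Theorem 4.5 (Power).** *Suppose $\Delta=\max_G(\mu_G-\beta\mu_G^0)>0$, and let $T_Z$ be the first time rule (6) flags a group. Then $T_Z$ is almost surely finite. For each $\delta\in(0,\alpha/|\mathcal G|]$, with probability at least $1-\delta$,*
$$
T_Z\le\mathcal O\left(\frac{\ln(1/\delta)+\ln\ln(e^2/\Delta)}{\Delta^2}\right),
$$
*where the implied constant is absolute.*

## 5 Discussion

A regret theorem compares the algorithm with every fixed bet on every sequence of reports. The expected stopping time needs only a comparison with one bet, on average. Because that bet is optimal, its first-order condition supplies the curvature inequality (4). Because the comparison holds at each step, it can be summed to a random time without a concentration argument.

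Two questions remain. We have not determined the sharp dependence on $\varepsilon$: on the instances of Proposition 4.3, our bounds place $\mathbb E[T]$ between orders $n^3$ and $n^{7/2}\ln n$. It would also be useful to extend the potential to reporting rates that change over time, where the best bet moves.

## A Deferred Proofs

### A.1 Deferred proof for the betting-style test

In the following instance, one early loss makes $A_t$ so large that the bet stays too high for a long time.

*Proof of Proposition 4.3.* Let $\varepsilon=1/n$. Take a group $G$ with $\mu_G^0=(1-\varepsilon)/2$ and $\mu_G=1-\varepsilon/2$, together with its complement. The complement has $p>1$ and is never flagged. For $G$, we have $p=1-\varepsilon$ and
$$
\varepsilon\ge\omega_\star\ge f(1/2)=(1-\ln2+o(1))\,\varepsilon/2,
$$
so $\omega_\star=\Theta(1/n)$. An alarm requires wealth $e^{\omega_t}\ge20$.

Call a report a *hit* if it lies in $G$ and a *miss* otherwise, and let $\sigma$ be the time of the first miss. The event $B=\{n<\sigma\le2n\}$ has probability tending to $e^{-1/2}-e^{-1}>0$. We work on $B$.

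For $t\le n$, we have $\varepsilon/(1+\varepsilon)\le z_t\le\varepsilon$ and $A_t\le1+\varepsilon$, so $cz_t/A_t\ge\varepsilon$ when $n\ge3$. Hits never lower the bet, so $\lambda_\sigma=1$. Consequently $A_t\ge p^2/\varepsilon^2$ for all $t\ge\sigma$. Through time $\sigma$, the wealth is at most $(1+\varepsilon)^{2n}\le e^2$.

Put $y_t=1-p\lambda_t\ge\varepsilon$, so that $y_\sigma=\varepsilon$. A hit does not increase $y_t$. A miss at time $t\ge\sigma$ multiplies the wealth by $y_t$ and increases $y_t$ by at most $cp^2/(y_tA_t)\le c\varepsilon^2/y_t$. It therefore increases $y_t^2$ by at most $(2c+c^2)\varepsilon^2\le10\varepsilon^2$. It follows that
$$
\text{the $k$th miss multiplies the wealth by at most }\varepsilon\sqrt{10k}.\tag{7}
$$
This factor is at most $1/16$ for $k\le m=\lfloor n^2/2560\rfloor$.

Let $V_t=1+\varepsilon$ on a hit and $V_t=1/16$ on a miss. Then
$$
\mathbb E[V_t^{1/4}]\le(1-\varepsilon/2)(1+\varepsilon/4)+\varepsilon/4\le1.
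$$
Given $B$, the reports after $\sigma$ are still i.i.d. with their original law. By Ville's inequality applied to the fourth root, the product $\prod_{\sigma<s\le t}V_s$ stays below $2$ forever with conditional probability at least $1-2^{-1/4}$.

On that event, the wealth stays below $2e^2<20$ as long as there have been at most $m$ misses. So more than $m$ misses occur by time $T$. Since $\{T\ge t\}$ is independent of $X_t$, the expected number of misses by time $T$ equals $\frac\varepsilon2\mathbb E[T]$. Hence
$$
\mathbb E[T]\ge2nm\,(1-2^{-1/4})\Pr[B]=\Omega(n^3).\qquad\square
$$

**Remark A.1.** On the sequence of $n$ hits followed by three misses, (7) gives $\omega_{n+3}\le-3\ln n+\mathcal O(1)$, while the fixed bet $0$ has log-wealth $0$. The pathwise regret bound of $2\ln t$ quoted by Dai et al. therefore fails for large $n$. Theorem 4.2 shows that their conclusion still holds.

### A.2 Deferred proofs for the sequential Z-test

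We use two results of Hoeffding (1963). A variable $Y\in[0,1]$ with mean $\mu$ satisfies $\mathbb E[e^{\eta(Y-\mu)}]\le e^{\eta^2/8}$ for all real $\eta$. The average of $t$ independent copies is at most $\mu-a$ with probability at most $e^{-2ta^2}$, for $a>0$.

The first proof is the standard union bound over geometric epochs (Jamieson et al., 2014; Howard et al., 2021). Dai et al. use a mixture version of it, which they credit to Koolen.

*Proof of Theorem 4.4.* Fix a group whose null holds, and let $D_t=N_t^G-t\beta\mu_G^0$. For $k\ge0$, put
$$
\ell_k=L+2\ln(k+2),\qquad m_k=2^{k+1/2},\qquad\eta_k=\sqrt{8\ell_k/m_k}.
$$
The process $\exp(\eta_kD_t-\eta_k^2t/8)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, except with probability $e^{-\ell_k}$, every $t\in[2^k,2^{k+1})$ satisfies
$$
D_t<\frac{\ell_k}{\eta_k}+\frac{\eta_kt}8=\sqrt{\frac{t\ell_k}8}\left(\sqrt{\frac{m_k}t}+\sqrt{\frac t{m_k}}\right)\le\frac12\sqrt{2.07\,t\ell_k}.
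$$
The last step uses $(2^{1/4}+2^{-1/4})^2<4.14$. Since $k\le\log_2t$, rule (6) does not flag the group at these times. Finally, $\sum_ke^{-\ell_k}=(\pi^2/6-1)\,\alpha/|\mathcal G|<\alpha/|\mathcal G|$, and we sum over the groups. $\square$

*Proof of Theorem 4.5.* Let $G$ attain $\Delta$, and put $\ell(t)=\ln\big((2+\log_2t)^2/\delta\big)$. If $t\Delta^2\ge2.07\,\ell(t)$, then the threshold in (6) is at most $t(\mu_G-\Delta/2)$. For such $t$,
$$
\Pr[T_Z>t]\le e^{-t\Delta^2/2}\le e^{-\ell(t)}\le\delta.
$$
Let $H=\ln(1/\delta)+\ln\ln(e^2/\Delta)\ge\ln2$, and take $t=\lceil CH/\Delta^2\rceil$ with $C\ge2$. Then $t\Delta^2\ge CH$, while $\ell(t)=\mathcal O(H+\ln C)$. The condition therefore holds for a large enough absolute constant $C$. Letting $\delta\to0$ shows that $T_Z$ is almost surely finite. $\square$
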